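# Perfect Response Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Response regret measures an action together with the reactions it provokes. Zinkevich showed that two agents who minimize swap response regret approach the correlated equilibria of a discounted repeated bimatrix game. He observed that the threats supporting these equilibria need not be credible, and asked whether an achievable variant leads to subgame perfection. In this paper, we introduce such a variant, called perfect response regret, and prove non-constructively that it can be minimized against every opponent. If any two minimizers play each other, then almost surely every limit of their empirical play is the outcome of a correlated equilibrium that is subgame perfect in the sequential sense of Myerson. Nothing is assumed about how they experiment. If one of them also conditions its regret on a countable list of models that predicts the other arbitrarily well, then every limit is a mixture of outcomes of subgame perfect *Nash* equilibria. No model is needed in the opposite direction. Finally, every subgame perfect equilibrium is followed, with high probability and up to vanishing errors, by some pair of minimizers.

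## Introduction

A regret guarantee is valuable for two reasons. It holds against any opponent, and it predicts what happens when agents who have it meet, whatever algorithms they use. Traditionally, the prediction is a correlated equilibrium of the stage game (FV97). Zinkevich (Zin05) extended both properties to agents who reward and punish each other. However, a punishment that works is rarely carried out, so an irrational punishment leaves no trace in an average regret. Can a regret guarantee make threats credible? This is the open question of (Zin05).

We show that it can, for two agents who observe each other's actions and share a discount factor.

- There is a concept of regret that can be minimized against every opponent (Theorem 1).
- Any two minimizers approach the outcomes of subgame perfect correlated equilibria, in Myerson's sense (Theorem 2).
- If either agent has good models of the other and conditions its regret on them, they approach mixtures of subgame perfect Nash outcomes (Theorem 3).
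- The concept leaves room for cooperation enforced by punishment (Theorem 4).

We first fix the equilibrium concepts and explain what makes the problem difficult. We then define the regret, state the results, and close with future work. The longer proofs are in the appendix.

## Fundamentals of Repeated Games

### Behaviors and Outcomes

There are two agents with finite action sets $A_1,A_2$, and $A=A_1\times A_2$. The agent other than $i$ is $j$. Outside of examples, the utilities $u_i$ are scaled to $[0,1]$. The discount factor is $\gamma\in(0,1)$, and $M=1/(1-\gamma)$.

Let $H$ be the set of finite histories. We write $x,w,v$ for finite histories, $xw$ for concatenation, and $h(t)$ for the first $t$ steps of a history $h$. A **behavior** is a map $\sigma:H\to\Delta(A_i)$. The set $\Sigma_i$ of behaviors is compact in the product topology, and we fix a metric $d$ for it. The **continuation** of $\sigma$ after $x$ is $\sigma_x(w)=\sigma(xw)$.

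Let $P_\sigma(w)$ be the product of the probabilities that $\sigma$ gives to its own actions along $w$. By Kuhn's theorem, the functions $P_\sigma$ form a compact convex set. If agent $i$ uses $\rho$ and the other agent uses $\beta$, then agent $i$ receives

$$U_i(\rho,\beta)=\sum_{w\ne\emptyset}\gamma^{|w|-1}P_\rho(w)P_\beta(w)\,u_i(w),\tag{1}$$

where $u_i(w)$ is the utility of the last joint action of $w$. A pair of behaviors is a **subgame perfect equilibrium** if its continuations after every history are best responses to each other.

The **outcome** of a pair is the distribution it induces on infinite histories. We measure the distance between outcomes by a weighted sum, over $w$, of the absolute differences in the probability of beginning with $w$.

If $\sigma_1,\sigma_2$ generate $h$, the **empirical outcome** $E_T$ is the distribution of what follows $h(t)$ in $h$, for $t$ uniform in $\{0,\dots,T-1\}$. It records the frequency of every finite block of joint actions. Almost surely,

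$$E_T-\frac1T\sum_{t<T}\text{outcome}(\sigma_{1,h(t)},\sigma_{2,h(t)})\to0.\tag{2}$$

For a block $w$, this is the martingale law of large numbers on each residue class of $t$ modulo $|w|$.

### Correlated Equilibria

We use the referee of (Zin05). A **ball** is a pair of deterministic behaviors, and a **bag** is a distribution over balls. The referee draws a ball and, at each step, privately suggests to each agent the action the ball prescribes. A pair of behaviors defines a bag, by drawing actions independently for each agent and history.

A **swap robot** chooses an agent's action from the history and the suggestions that agent has received so far. The **gain** of agent $i$ is the most that a swap robot can add to its utility while the other agent obeys. It is a continuous convex function of the bag. A bag is a **correlated equilibrium** if both gains are zero.

### Subgame Perfection with a Referee

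Since suggestions are private, perfection must be defined through beliefs. We use Myerson's sequential communication equilibrium (Mye86), written for an infinite horizon.

In a **trembling bag**, each ball also carries hidden numbers $e(w)\in[0,1]$. At history $w$, each agent independently plays a uniformly random action with probability $e(w)$, and otherwise obeys. An **information set** of agent $i$ is a history $w$ together with its suggestions at all prefixes of $w$, including $w$ itself. The gain at an information set is the gain in the bag of continuations after $w$, conditioned on reaching that set.

A bag $\mu$ is a **subgame perfect correlated equilibrium** if there are nonempty sets $B_i\subseteq A_i$ and a sequence of trembling bags such that:

1. They suggest only actions in $B_1$ and $B_2$, their distributions over balls converge to $\mu$, and their trembles vanish uniformly.
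2. Every information set whose suggestions lie in $B_i$ has positive probability throughout, and its gain tends to zero.

Thus, after every history, including the agent's own deviations, obedience is optimal under consistent beliefs.

Call $B=(B_1,B_2)$ **self-supporting** if for every $\epsilon>0$ there is a bag with three properties. It suggests only actions in $B$, at all histories. Each $a\in B_i$ is agent $i$'s first suggestion with positive probability. The gain conditioned on that suggestion is at most $\epsilon$.

The following is an infinite-horizon form of Myerson's characterization by codominated actions.

**Lemma 1.** *A bag is a subgame perfect correlated equilibrium if and only if it is a correlated equilibrium that suggests only actions in some self-supporting $B$.*

## Motivation for Perfect Response Regret

Consider the Prisoner's Dilemma of (Zin05). Mutual cooperation pays $-1$, mutual defection pays $-5$, and a lone defector receives $0$ while the other agent receives $-6$. Add a third action, *burn*, which counts as defecting and also costs both agents 100. Let $\gamma=1/10$.

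Cooperation backed by the threat of burning forever is a Nash equilibrium, so the convergence theorem of (Zin05) allows it. Yet burning costs 100 when the whole future is worth less than 23, so it belongs to no self-supporting set. Without it, defecting earns 1 now and loses at most $5/9$ later. Only defection is credible.

There are two obstacles to removing such threats. First, they matter on a vanishing fraction of the time steps. Second, the agent who makes a threat cannot test it. Only the other agent can provoke it, and that agent has no duty to do so.

Earlier work differs from ours in one of three ways.

- *It restricts the opponent.* Policy regret cannot be minimized against all opponents (ADT12). Liu et al. (LOYZ26) connect a regret to certain subgame perfect equilibria, under conditions of decaying memory and slow variation.
- *It prescribes the procedure.* Hypothesis testers spend most of their time near subgame perfect equilibria (FY03). Agents who share a calibrated forecast approach Nash equilibria of the stage game (KF08).
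- *It assumes that each agent's beliefs contain a grain of truth about the other* (KL93). This requirement is circular and can be impossible to meet (Nac97). Reflective oracles meet it, and the resulting learners reach approximate Nash equilibria (LTF16; WHLT25).

We want subgame perfection to follow from guarantees that each agent can secure alone, against everyone.

## Perfect Response Regret

In (Zin05), an omniscient builder designs a robot, which is dropped at a random time step and compared with the agent over a discounted trial. We give the builder two more powers. It may restrict the trial to the time steps when the agent's plan looks a particular way, however rare they are. It may also start the comparison after a hypothetical history $w$, in which the agent's own actions are forced. The first power comes from time selection (Leh03; BM07), and the second from counterfactual regret (ZJBP07).

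A **trigger** for agent $i$ is a function $g:H\times\Sigma_i\to[0,1]$ that is continuous in its second argument. If the agent uses $\sigma$ and the history is $h$, put

$$g_t=g(h(t),\sigma_{h(t)}),\qquad N_T=\sum_{t<T}g_t .$$

The trigger is **recurrent** on $h$ if $N_T\to\infty$. For $w\in H$ and an opponent $\beta$, define

$$R_T(g,w,\beta)=\max_{\rho\in\Sigma_i}\sum_{t<T}g_t\,P_{\beta_{h(t)}}(w)\Big[U_i(\rho,\beta_{h(t)w})-U_i(\sigma_{h(t)w},\beta_{h(t)w})\Big].$$

Unlike (Zin05), we score a trial by its expected utility and do not cut it off at time $T$.

The behavior $\sigma$ **passes** $g$ if for every $w$ and $\epsilon>0$ there is a constant $C$ such that, when $\sigma$ plays any $\beta$,

$$\Pr\big[\exists T:\ R_T(g,w,\beta)>\epsilon N_T+C\big]<\epsilon .$$

The regret is measured against $N_T$, not $T$. In particular, if $g$ is recurrent, then $\limsup R_T/N_T\le0$ almost surely.

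For each $m$, fix a finite family $\Psi_i^m$ of continuous functions $\Sigma_i\to[0,1]$ that sum to one and whose supports have diameter at most $1/m$. We call these functions **cells**. A behavior **minimizes perfect response regret** if it passes the trigger $g(x,\theta)=\psi(\theta)$ for every cell $\psi$.

This is a strong form of swap response regret. On a small cell the agent's plan is nearly fixed, so a robot built for that cell has almost nothing to learn from the suggestions.

**Theorem 1.** *For every bimatrix game, every $\gamma\in(0,1)$, and every countable family of triggers for agent $i$, there is a behavior that passes all of them. It does not depend on $u_j$, except possibly through the triggers. In particular, perfect response regret can be minimized.*

The agent plans against a forecast of its opponent's whole behavior, and experiments shortly after rare triggers fire. The forecast is chosen so that no bet against it, from a countable family, wins in expectation. This is the idea of neutral measures and defensive forecasting (Lev76; VTS05). Since triggers read the agent's future plans, the forecast and the behavior are found together, at all histories at once.

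## Measuring What Never Happened

The second obstacle remains: some threats may never be tested. Here we use the fact that the guarantee holds against every opponent, including those that the agent has never distinguished from the real one.

**Lemma 2.** *Suppose that $\sigma$ passes $g$ and plays $\beta$, and let $\beta'$ be another behavior. Almost surely, if $\beta'(h(t))=\beta(h(t))$ for all $t$ and $g$ is recurrent, then $\limsup R_T(g,w,\beta')/N_T\le0$ for every $w$.*

*Proof.* The implication holds almost surely when $\sigma$ plays $\beta'$. The two distributions of $h$ coincide on the event that $\beta$ and $\beta'$ agree along $h$. ∎

Thus, a kind of threat that is carried out infinitely often must be rational for the agent who carries it out. A kind that is carried out finitely often can be replaced by a credible one without creating regret for the other agent. A related completion of unvisited subtrees is used for steady states of learning in (Off26).

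**Theorem 2.** *Suppose both agents minimize perfect response regret. Almost surely, every limit point of $E_T$ is the outcome of a subgame perfect correlated equilibrium.*

In the game with burning, any two minimizers therefore defect on almost all time steps.

Myerson's notion can be permissive, because a surprised agent may blame the referee. By Lemma 1, if some correlated equilibrium can open with every action, then all correlated equilibria qualify. This happens in the Prisoner's Dilemma with $\gamma=2/3$. To say more there, we need to remove the referee.

## Watching the Other Agent

The first agent **watches** a behavior $\beta\in\Sigma_2$ if it passes the trigger

$$g(x,\theta)=\psi(\theta)\,\psi'(\beta_x)$$

for all cells $\psi$ on $\Sigma_1$ and $\psi'$ on $\Sigma_2$. This is still a guarantee against every opponent: $\beta$ is only used to sort the time steps. By Theorem 1, an agent can watch any countable list $\mathcal L$, such as all computable behaviors.

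The second agent is **$\mathcal L$-predictable** on $h$ if for every $\epsilon>0$ some $\beta\in\mathcal L$ has $d(\beta_{h(t)},\sigma_{2,h(t)})<\epsilon$ for all large $t$. This always holds if $\sigma_2\in\mathcal L$.

**Theorem 3.** *Suppose the second agent minimizes perfect response regret, and the first watches every behavior in a countable list $\mathcal L$. Almost surely, if the second agent is $\mathcal L$-predictable on $h$, then every limit point of $E_T$ is a mixture of outcomes of subgame perfect equilibria.*

The hypothesis is one-sided, so it is not circular. For instance, choose a minimizer for each rational $u_2$, and let the first agent watch them all. Neither agent then needs to know the other's utility.

The idea is to group the time steps at which the second agent has nearly the same plan $\theta$. The first agent nearly best responds to $\theta$ at each late one, so its average behavior does too. The second agent has no regret on the group, so $\theta$ is a best response to that average. Averaging of this kind is used for the stage game in (KF08). Here it must work in every subgame, including those that are never visited.

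Theorems 2 and 3 concern outcomes. With a little experimentation, they extend to the behaviors themselves. Call a pair **exploring** if for every $w$ there is $c_w>0$ such that

$$P_{\sigma_{1,x}}(w)P_{\sigma_{2,x}}(w)\ge c_w/(|x|+1)\quad\text{for all }x.$$

Any two behaviors constructed for Theorem 1 form such a pair. The **empirical bag** picks $t<T$ uniformly and draws a ball from $(\sigma_{1,h(t)},\sigma_{2,h(t)})$.

**Corollary 1.** *For an exploring pair, the following hold almost surely.*

*(a) Under the hypothesis of Theorem 2, every limit point of the empirical bag is a subgame perfect correlated equilibrium.*

*(b) Under the hypotheses of Theorem 3, including predictability, for every $\epsilon>0$ the fraction of $t<T$ at which $\sigma_{2,h(t)}$ is within $\epsilon$ of the second agent's part of a subgame perfect equilibrium tends to one.*

Part (a) answers the question of (Zin05), with perfection understood in Myerson's sense. Part (b) rules out the example that prompted the question, a tit-for-tat that retaliates with probability $9/10$. At $\gamma=2/3$, the only behavior that is optimal against it after every history is to cooperate always. Against that, one should always defect.

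### Cooperation Survives

One might worry that so strong a requirement forces agents back to equilibria of the stage game. It does not.

**Theorem 4.** *Let $(\sigma_1^*,\sigma_2^*)$ be a subgame perfect equilibrium and let $\epsilon\in(0,1)$. There are two behaviors that minimize perfect response regret and watch each other, such that when they play, with probability at least $1-\epsilon$, we have $\sigma_i(h(t))-\sigma_i^*(h(t))\to0$ for both $i$.*

In the Prisoner's Dilemma with $\gamma=2/3$, let each agent cooperate at the start and whenever the last two actions matched, and defect otherwise. This is subgame perfect, and it restores cooperation two steps after an error. With probability at least $1-\epsilon$, the resulting minimizers cooperate on almost all time steps.

## Future Work

### Algorithms

Theorem 1 uses a fixed point in an infinite-dimensional space. We have not shown that a computable minimizer exists, and we have no rates for Theorems 2 and 3.

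### More Agents

The averaging in Theorem 3 depends on there being two agents. With three, averaging two of them can introduce correlation. It would be interesting to know which patterns of watching suffice.

## Conclusion

Perfect response regret can be minimized against every opponent, and it imposes sequential rationality on any two agents who minimize it. The agents need not agree on how to experiment, because each one's guarantee already covers the opponents it has not ruled out. If one agent also watches models that predict the other, their play approaches mixtures of subgame perfect Nash outcomes.

## Appendix

### Proof of Lemma 1

For necessity, the information sets at the empty history show that $B$ is self-supporting. By continuity of the gain, they also show that the limit is a correlated equilibrium.

For sufficiency, we adapt the trembling constructions of (Mye86; SW21). Let $\mu$ be a correlated equilibrium on $B$. Fix $\epsilon\in(0,1)$ and $L$. For $t\le L$, let $\nu_t$ witness that $B$ is self-supporting with an error $\epsilon_t$ chosen below, and let $\nu_t=\nu_L$ afterwards. Let $p_t>0$ be the least probability that $\nu_t$ gives to a first suggestion in $B_1$ or $B_2$.

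The referee starts with a ball from $\mu$. At a history of length $t$:

1. With probability $\epsilon$, it replaces its ball by a fresh one from $\nu_t$. It then makes its suggestions.
2. Independently, with probability $\epsilon$, the step is *noisy*: the agents tremble with $e=\epsilon$, and afterwards the ball is replaced by a fresh one from $\mu$. Otherwise $e=0$.

Drawing everything in advance gives a trembling bag. Every joint action has conditional probability at least $\epsilon^3/|A|$, and every suggestion in $B_i$ at least $\epsilon p_t$.

Consider the gain for the current ball, ignoring later replacements, conditioned on an agent's information. Let $F_t$ be its largest value before item 1, and $G_t$ its largest value after item 1. Then $F_0=0$, and

$$G_t\le\epsilon_t+\frac{F_t}{\epsilon p_t},\qquad F_{t+1}\le\frac{|A|\,G_t}{\gamma\epsilon^3}.$$

For the first bound, the posterior after a suggestion mixes a fresh part and an old part. The fresh part has unnormalized weight at least $\epsilon p_t$ and gain at most $\epsilon_t$. For the old part, weight times gain is at most $F_t$.

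For the second bound, the posterior after a joint action mixes a noisy part and a quiet part. The noisy part has weight at least $\epsilon^3/|A|$ and gain zero. For the quiet part, weight times gain is at most $G_t/\gamma$, since a robot can obey once and deviate only after this joint action.

Choosing $\epsilon_L,\epsilon_{L-1},\dots,\epsilon_0$ in that order, each small enough, gives $G_t\le\epsilon$ for all $t\le L$. Later replacements have probability at most $2\epsilon$ per step, so they change any gain by at most $4\epsilon M^2$. Taking $\epsilon=1/L$ and $L\to\infty$ gives the required sequence. ∎

### Forecasts

Take $i=1$, and list the triggers as $g^1,g^2,\dots$, including the constant $1$. The objects below are built from a behavior $\sigma\in\Sigma_1$, a **forecast** $\tau\in\Sigma_2$, and a function $\zeta:H\to[0,1]$.

**Experiments.** Write $g^k(x)=g^k(x,\sigma_x)$, and put

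$$n^k(x)=1+\sum_{s\le|x|}g^k(x(s)),\qquad r^k(x)=g^k(x)/n^k(x),$$

$$\delta(x)=\sup_{k\ge1,\ 0\le l\le|x|}2^{-k-l}\;r^k\big(x(|x|-l)\big)^{2^{-l-4}} .$$

Call a function on $H$ **transient** if, for each $\epsilon>0$, the number of times it exceeds $\epsilon$ along an infinite history is bounded uniformly over histories.

Each $r^k$ is transient. Indeed, $r^k>\epsilon$ requires both $g^k>\epsilon$ and $n^k<1/\epsilon$, which can happen at most $\epsilon^{-2}$ times. Only finitely many pairs $(k,l)$ can make $\delta$ exceed $\epsilon$, so $\delta$ is transient too.

Let $c_{k,v}=\prod_{l<|v|}\big(2^{-k-l}/|A_1|\big)$. If $\sigma(x)(a)\ge\delta(x)/|A_1|$ everywhere, then, since $\sum_l2^{-l-4}=1/8$,

$$P_{\sigma_x}(v)\ge c_{k,v}\,r^k(x)^{1/8}.\tag{3}$$

**Planning.** Let $V(x)=\max_\rho U_1(\rho,\tau_x)$, and let $Q(x,a)$ be the same maximum with first action $a$. Let $\alpha(x)$ play $a$ with probability proportional to

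$$\big(Q(x,a)-V(x)+1/(|x|+1)\big)_+ .$$

With $\ell(x)=V(x)-\sum_a\sigma(x)(a)Q(x,a)$, iterating the Bellman equation gives

$$V(x)-U_1(\sigma_x,\tau_x)=\sum_v\gamma^{|v|}P_{\sigma_x}(v)P_{\tau_x}(v)\,\ell(xv).\tag{4}$$

Also define

$$\Gamma(x)=\max_\rho\sum_v\gamma^{|v|}P_\rho(v)P_{\tau_x}(v)\,\zeta(xv).$$

**Bets.** A bet consists of an index $k$, a history $v\ne\emptyset$, and a coefficient $f:H\to[0,1]$ of one of three forms:

- $f(x)=1$;
- $f(x)=P_{\sigma_{xw}}(v')$ for some $w,v'\in H$;
- $f(x)=(\zeta(xv)-q)_+$ for some rational $q\in(0,1)$.

There are countably many bets. Fix one. With $c=c_{k,v}$, and with $g=g^k$, $n=n^k$, $r=r^k$ and $f$ evaluated at $h(t)$, let

$$Y_t=\frac{c\,g\,f\;\mathbf 1[h(t+|v|)=h(t)v]}{4\,n^{3/4}\max\{P_{\sigma_{h(t)}}(v),\,c\,r^{1/8}\}},$$

with $Y_t=0$ if $g=0$. For any $\beta\in\Sigma_2$, let $D_t^\beta=Y_t-\mathbb E_{\sigma,\beta}[Y_t\mid h(t)]$. Both $Y_t$ and $|D_t^\beta|$ are at most $\frac14g^{7/8}n^{-5/8}$. Hence, on every history,

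$$\sum_t(D_t^\beta)^2\le\frac1{16}\sum_tg\,n^{-5/4}\le\frac1{16}\int_1^\infty z^{-5/4}dz=\frac14 .\tag{5}$$

For each sign and each residue class modulo $|v|$, take the product of $1\pm D_t^\tau$ over the times $t\le|x|$ in that class. At most one factor is not yet determined by $x$. Replace it by its conditional expectation under $(\sigma,\tau)$. The result is a positive martingale under $(\sigma,\tau)$ that starts at $1$ and grows by a factor of at most $5/3$ per step.

Let $K(x)$ be a fixed convex combination, with positive weights, of all these martingales over all bets. Let $\mathrm{Def}(x)$ be the set of mixed actions of the second agent supported on those $a_2$ that maximize

$$\sum_{a_1}\sigma(x)(a_1)\,K\big(x\,(a_1,a_2)\big).$$

For each $x$, the quantities $\delta(x)$, $\alpha(x)$ and $K(x)$ are continuous in $(\sigma,\tau,\zeta)$. The tails in their definitions are uniformly small, and the bound on $Y_t$ gives continuity where $g=0$. So $\mathrm{Def}(x)$ has a closed graph and nonempty convex values.

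Call a random variable **tight** if it is bounded in probability uniformly over the opponents $\beta$ that $\sigma$ may play.

**Lemma 3.** *The behavior $\sigma$ passes every $g^k$, provided that:*

*(a) $\sigma(x)(a)\ge\delta(x)/|A_1|$ for all $x$ and $a$;*

*(b) $\zeta$ is transient, and for some constant $C_0$, $V(x)-U_1(\sigma_x,\tau_x)\le C_0\Gamma(x)$ for all $x$;*

*(c) $\sup_tK(h(t))$ is tight.*

*Proof.* Let the opponent be $\beta$, and let $\Xi$ denote a tight variable that may change from line to line.

Fix a bet. By (c), its completed products have tight suprema. By (5) and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the variable $\sup_T|\sum_{t<T}D_t^\tau|$ is tight. The same holds for $D_t^\beta$, by (5) and Doob's inequality on each residue class. By (3),

$$D_t^\tau-D_t^\beta=\tfrac c4\,n^{-3/4}\,g\,f\,\big(P_{\beta_{h(t)}}(v)-P_{\tau_{h(t)}}(v)\big).$$

Since $n$ is nondecreasing, summation by parts gives, for all $T$,

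$$\Big|\sum_{t<T}g_t\,f(h(t))\big(P_{\beta_{h(t)}}(v)-P_{\tau_{h(t)}}(v)\big)\Big|\le\Xi\,(1+N_T)^{3/4}.\tag{6}$$

For coefficients of the third form, transience makes $\sum_tY_t$ bounded. So $\sum_t\mathbb E_{\sigma,\tau}[Y_t\mid h(t)]$ is tight, and

$$\sum_{t<T}g_t\,P_{\tau_{h(t)}}(v)\,\big(\zeta(h(t)v)-q\big)_+\le\Xi\,(1+N_T)^{3/4}.\tag{7}$$

For $v=\emptyset$, (7) follows directly from transience.

Now fix $w$. By (1), the summand of $R_T(g,w,\beta)$ for a robot $\rho$ is

$$g_t\sum_{v\ne\emptyset}\gamma^{|v|-1}u_1(v)\big(P_\rho(v)-P_{\sigma_{h(t)w}}(v)\big)P_{\beta_{h(t)}}(wv).$$

The terms with $|v|>L$ contribute at most $g_t\gamma^LM$ in absolute value. Apply (6) to the others. Since $P_\rho(v)\in[0,1]$ does not depend on $t$, the bound is uniform in $\rho$:

$$R_T(g,w,\beta)\le R_T(g,w,\tau)+2\gamma^LMN_T+\Xi\,(1+N_T)^{3/4}.$$

By (b), $R_T(g,w,\tau)\le C_0\sum_{t<T}g_tP_{\tau_{h(t)}}(w)\,\Gamma(h(t)w)$. Moreover,

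$$\Gamma(x)\le M(q+\gamma^L)+\sum_{|v|<L}P_{\tau_x}(v)\big(\zeta(xv)-q\big)_+ .$$

Using (7), we obtain

$$R_T(g,w,\beta)\le\big(2\gamma^L+C_0(q+\gamma^L)\big)MN_T+\Xi\,(1+N_T)^{3/4}.$$

Take $q$ small and $L$ large. Outside an event of probability less than $\epsilon$, the last term is at most $\epsilon N_T/2+C$, with $C$ independent of $\beta$. ∎

### Proof of Theorem 1

We use the Fan–Glicksberg theorem (Gli52). It states that a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

Put $\zeta(x)=\min\{1,\delta(x)+1/(|x|+1)\}$. The theorem gives $(\sigma,\tau)\in\Sigma_1\times\Sigma_2$ such that, for all $x$,

$$\sigma(x)=(1-\delta(x))\,\alpha(x)+\delta(x)\,\mathrm{uniform},\qquad\tau(x)\in\mathrm{Def}(x).$$

Condition (a) of Lemma 3 holds. We have $\ell\le M\zeta$, so (4) gives (b).

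Since $K$ is a martingale under $(\sigma,\tau)$ and $\tau(x)\in\mathrm{Def}(x)$,

$$K(x)=\max_{a_2}\sum_{a_1}\sigma(x)(a_1)\,K\big(x\,(a_1,a_2)\big).$$

So $K$ is a nonnegative supermartingale against every opponent. Hence $\Pr[\sup_tK(h(t))\ge z]\le1/z$, which gives (c).

Finally, (3) for the constant trigger gives $P_{\sigma_x}(w)\ge c_w(|x|+2)^{-1/8}$. Any two such behaviors therefore form an exploring pair. ∎

### Proof of Theorem 2

We apply Lemma 2 and Lévy's zero-one law only to countably many objects that can be listed in advance. Fix a history $h$ on which all their conclusions and (2) hold.

Write $\theta_i^t=\sigma_{i,h(t)}$, and let

$$B_i=\{a:\limsup_t\sigma_i(h(t))(a)>0\}.$$

For $\theta\in\Sigma_i$, obtain $\bar\theta$ by moving, at every history, all probability outside $B_i$ to the first action of $B_i$.

**Step 1: this projection does not change the outcomes in the limit.** For rational $\eta>0$ and large $s$, the history $h$ lies in the event that both agents put probability at most $\eta$ outside $B$ at all times from $s$ on. By Lévy's law, the probability of that event given $h(t)$ tends to one. So, for every $L$, the probability that $(\theta_1^t,\theta_2^t)$ leaves $B$ within $L$ steps tends to zero.

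Moving probability into $B$, at any set of histories, only raises the probability of each history that stays in $B$. It therefore changes the outcome from $h(t)$, and the utilities, by $o(1)$.

**Step 2: the projection has no regret.** We claim that, for each recurrent cell $\psi$ of agent $i$,

$$\limsup_T\frac1{N_T}\max_\rho\sum_{t<T}\psi(\theta_i^t)\big[U_i(\rho,\bar\theta_j^t)-U_i(\bar\theta_i^t,\bar\theta_j^t)\big]\le0.\tag{8}$$

Let $\beta'$ equal $\bar\sigma_j$ at those histories of length at least $s$ where $\sigma_j$ puts more than $\eta$ outside $B_j$. Let it equal $\sigma_j$ elsewhere. For large $s$ it agrees with $\sigma_j$ along $h$, so Lemma 2 applies.

For $t\ge s$, $\beta'_{h(t)}$ is within $\eta$ of $\bar\theta_j^t$ in total variation at every history. So any robot's utilities against the two differ by at most $\eta M^2$. By Step 1, $U_i(\theta_i^t,\beta'_{h(t)})-U_i(\bar\theta_i^t,\bar\theta_j^t)\to0$. Letting $\eta\to0$ proves (8).

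**Step 3: the limits are correlated equilibria.** Let $\mu_T$ pick $t<T$ uniformly and draw a ball from $(\bar\theta_1^t,\bar\theta_2^t)$.

Choose a representative $\theta_\psi$ in the support of each cell. Let $\mu_T^m$ pick $t$, then independently pick cells $\psi_i\in\Psi_i^m$ with probabilities $\psi_i(\theta_i^t)$, and draw a ball from $(\bar\theta_{\psi_1},\bar\theta_{\psi_2})$. By uniform continuity, passing to representatives changes all utilities and gains by at most some $\epsilon_m$, where $\epsilon_m\to0$.

Given $\psi_i$, agent $i$'s part of the ball is independent of the other part. So a swap robot does no better than a fixed behavior. By (8), the gain in $\mu_T^m$ conditioned on a recurrent cell is at most $2\epsilon_m+o(1)$ as $T\to\infty$. The other cells have total probability $O(1/T)$.

Hence the gains of $\mu_T$ tend to zero. Every limit point of $\mu_T$ is a correlated equilibrium that suggests only actions in $B$.

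**Step 4: $B$ is self-supporting.** Take $\eta<1/|A|$ so small that $\limsup_t\sigma_i(h(t))(a)>2\eta$ for every $i$ and $a\in B_i$. Modify $\mu_T^m$ by deleting, from the first move of each $\bar\theta_\psi$, the actions of probability less than $\eta$, and renormalizing.

Condition on a recurrent cell of agent $i$ and a first suggestion that survives in it. Before the modification, the gain was at most $(2\epsilon_m+o(1))/\eta$. The change in the other agent's first move adds at most $2M|A|\eta$.

For large $m$, every $a\in B_i$ survives in a recurrent cell. Indeed, some limit point of $\theta_i^t$ opens with $a$ with probability above $2\eta$, and every cell positive at a limit point is recurrent. This cell and suggestion have probability at least $\eta N_T/T$, while the nonrecurrent cells have probability $O(1/T)$. So the gain conditioned on $a$ is at most

$$2\epsilon_m/\eta+2M|A|\eta+o(1).$$

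Choosing $\eta$, then $m$, then $T$ makes this as small as we like.

By Lemma 1, the limit points of $\mu_T$ are subgame perfect correlated equilibria. By Step 1, (2) and compactness, every limit point of $E_T$ is the outcome of one of them. ∎

### Proof of Theorem 3

Fix a Nash equilibrium $(y_1,y_2)$ of the stage game. Write $\pi^t=\sigma_{1,h(t)}$ and $\theta^t=\sigma_{2,h(t)}$, and put

$$X(x)=(\sigma_1(x),\sigma_{2,x})\in\Delta(A_1)\times\Sigma_2 .$$

Let $Z$ be the compact set of limit points of $X(h(t))$, and let $\Theta$ be its projection to $\Sigma_2$.

For $\theta\in\Theta$, call $w$ **inside** if $\theta_v\in\Theta$ for every prefix $v$ of $w$, including $w$. Let $\hat\theta$ follow $\theta$ at inside histories and play $y_2$ elsewhere. Thus $(\hat\theta)_w$ is $\widehat{\theta_w}$ if $w$ is inside, and is the constant $y_2$ otherwise.

**Step 1: countably many repairs.** Let $W$ be a finite union of sets from a countable base of $\Delta(A_1)\times\Sigma_2$. Let $W'$ be its projection to $\Sigma_2$, and let $s$ be a time. A history has **exited** if some prefix $x$ of length at least $s$ has $\sigma_{2,x}\notin W'$. Define a pair $(\beta_1,\beta_2)$ as follows.

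- At exited histories, it plays $(y_1,y_2)$.
- At any other $x$ with $|x|\ge s$ and $X(x)\notin W$, it plays $(p,\sigma_2(x))$, for some $p$ with $(p,\sigma_{2,x})\in W$.
- Elsewhere, it agrees with $(\sigma_1,\sigma_2)$.

There are countably many such pairs. So we may fix $h$ on which (2), predictability, and all their instances of Lemma 2 and Lévy's law hold.

Choose $W_m\supseteq Z$ within distance $1/m$ of $Z$, and $s_m$ such that $X(h(t))\in W_m$ for $t\ge s_m$. The resulting pair $\beta^m$ agrees with $(\sigma_1,\sigma_2)$ along $h$, so Lemma 2 applies to both of its members.

For fixed $m$, the probability given $h(t)$ that $X$ stays in $W_m$ tends to one. So the distance between the outcomes of $\beta^m$ and of $(\sigma_1,\sigma_2)$ from $h(t)$ tends to zero.

For $\theta\in\Theta$, define an open neighborhood

$$O_m(\theta)=\{\theta':d(\theta',\theta)<1/m,\ \text{and }\theta'_v\in W_m'\text{ whenever }|v|\le m\text{ and }\theta_v\in\Theta\}.$$

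Take any times $t_m\ge s_m$ with $\theta^{t_m}\in O_m(\theta)$. For each $w$ and all large $m$, the history $h(t_m)w$ has exited exactly when $w$ is not inside. One direction is the definition of $O_m$. The other holds because a point outside $\Theta$ has positive distance from it. Consequently:

- **(A)** $\beta^m_{2,h(t_m)}\to\hat\theta$.
- **(B)** If $w$ is not inside, then $\beta_1^m(h(t_m)w)=y_1$ for large $m$.
- **(C)** If $w$ is inside, every limit point $p$ of $\beta_1^m(h(t_m)w)$ has $(p,\theta_w)\in Z$.

Since the times $t_m$ were arbitrary, these statements hold uniformly over their choice.

**Step 2: if $(p,\theta)\in Z$, then $p$ uses only optimal first actions against $\hat\theta$.** Take a subsequence along which $(\pi^t,\theta^t)\to(\pi,\theta)$ with $\pi(\emptyset)=p$.

Given $m$, choose $\eta>0$ such that the closed ball of radius $3\eta$ around $\theta$ lies in $O_m(\theta)$. Choose $\beta\in\mathcal L$ with $d(\beta_{h(t)},\theta^t)<\eta$ for large $t$, and let $\theta'$ be a limit point of $\beta_{h(t)}$ along the subsequence. Choose a cell $\psi$ positive at $\pi$ with diameter at most $1/m$, and a cell $\psi'$ positive at $\theta'$ with diameter at most $\eta$.

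The trigger $\psi(\pi^t)\psi'(\beta_{h(t)})$ is recurrent. At late times when it is positive, $d(\pi^t,\pi)\le1/m$ and $\theta^t\in O_m(\theta)$.

Fix $\rho$. By Lemma 2 with $w=\emptyset$, one such time $t_m\ge s_m$ satisfies

$$U_1(\rho,\beta^m_{2,h(t_m)})-U_1(\pi^{t_m},\beta^m_{2,h(t_m)})\le1/m .$$

By (A), $U_1(\rho,\hat\theta)\le U_1(\pi,\hat\theta)$. So $\pi$ is a best response to $\hat\theta$, which proves the claim.

**Step 3: averaging.** Call $\pi\in\Sigma_1$ a **partner** of $\phi\in\Sigma_2$ if, whenever $P_\pi(w)>0$:

1. $\pi(w)$ uses only optimal first actions against $\phi_w$;
2. $\phi_w$ is a best response to $\pi_w$.

Fix $\theta\in\Theta$. Take any recurrent cells $\psi_m$ of the second agent with supports in $O_m(\theta)$. Such cells exist, because every cell positive at $\theta$ is recurrent.

Average over $s_m\le t<T_m$ with weights $\psi_m(\theta^t)$. By Lemma 2, for all large enough $T_m$, the second agent's average regret against $\beta_1^m$ is at most $1/m$ for every $|w|\le m$. Along a subsequence of $m$, the averages of $P_{\beta^m_{1,h(t)}}$ converge to $P_\pi$ for some behavior $\pi$. We claim that $\pi$ is a partner of $\hat\theta$.

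Let $P_\pi(w)>0$. If $w$ is not inside, (B) gives $\pi(w)=y_1$, which is optimal against the constant $y_2$. If $w$ is inside, (C) and Step 2 show that $\beta_1^m(h(t)w)$ gives uniformly vanishing probability to each action that is not optimal against $\widehat{\theta_w}$. So $\pi(w)$ gives such an action probability zero. This proves condition 1.

By (1), $P_\beta(w)\,U_2(\rho,\beta_w)$ is linear and continuous in $P_\beta$. Also, $(\theta^t)_w\to\theta_w$ uniformly over the times averaged. So the regret bound passes to the limit:

$$P_\pi(w)\big[U_2(\rho,\pi_w)-U_2(\theta_w,\pi_w)\big]\le0\quad\text{for all }\rho .$$

Thus $\theta_w$ is a best response to $\pi_w$. The behavior $(\hat\theta)_w$ differs from $\theta_w$ only once the history is no longer inside. From then on $\pi$ plays $y_1$ wherever it can reach, and $y_2$ is optimal against that. So $(\hat\theta)_w$ is also a best response. This proves condition 2.

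**Step 4: a partner can be completed to a subgame perfect equilibrium.** Every continuation of $\hat\theta$ has a partner, by Step 3 and because the constant $y_1$ is a partner of the constant $y_2$.

Let $\pi^*$ begin by following $\pi$. Whenever the first agent takes an action to which its current partner gave probability zero, resulting in a history $x$, it switches to a partner of $(\hat\theta)_x$.

At every history, the current partner gives positive probability to all of the first agent's actions since it was adopted. Furthermore, the continuation of $\pi^*$ has the same function $P$ as the continuation of that partner. By condition 2, $\hat\theta$ is a best response to $\pi^*$ after every history. By condition 1 and (4), $\pi^*$ is a best response to $\hat\theta$ after every history.

So $(\pi^*,\hat\theta)$ is subgame perfect, and it has the same outcome as $(\pi,\hat\theta)$.

**Step 5: the empirical outcome.** Let $S$ be the compact set of subgame perfect outcomes. For a recurrent cell $\psi$, let $o_T(\psi)$ be the average outcome of $(\pi^t,\theta^t)$ over $t<T$, with weights $\psi(\theta^t)$. We claim that, for each $\epsilon>0$, every recurrent cell of small enough diameter has

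$$\limsup_T\ \mathrm{dist}(o_T(\psi),S)\le\epsilon .$$

Suppose not. The support of a recurrent cell meets $\Theta$, so there are counterexamples whose supports shrink to some $\theta\in\Theta$. Run Step 3 with cells $\psi_m$ chosen among them.

Choose $T_m$ so that $\mathrm{dist}(o_{T_m}(\psi_m),S)>\epsilon$. By Step 1, we may take it so large that $o_{T_m}(\psi_m)$ is within $1/m$ of the corresponding average outcome of $\beta^m$. By (A), the latter averages converge, along the subsequence of Step 3, to the outcome of $(\pi,\hat\theta)$. This outcome is in $S$ by Step 4, a contradiction.

The average in (2) is a convex combination of the $o_T(\psi)$ over $\psi\in\Psi_2^m$, apart from nonrecurrent cells of vanishing weight. So every limit point of $E_T$ lies in the closed convex hull of $S$. Since $S$ is compact, this is the set of mixtures of its members. ∎

### Proof of Corollary 1

Fix a set $J\subseteq H$ and a history $w$. On the event that $h$ has finitely many prefixes in $J$, almost surely

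$$\sum_t\frac{c_w}{t+1}\,\mathbf 1[h(t)w\in J]<\infty .$$

This is immediate for $w=\emptyset$. Otherwise it is the conditional Borel–Cantelli lemma on each residue class modulo $|w|$. By Kronecker's lemma, the times $t$ with $h(t)w\in J$ have density zero. We use this for countably many $J$.

For (a), let $J$ contain the histories at which an agent puts more than $\eta$ outside $B$. It follows that the empirical bag has the same limit points as the bag $\mu_T$ in the proof of Theorem 2.

For (b), let $J=\{x:\sigma_{2,x}\notin W_m'\}$. Every limit of the empirical distribution of $\theta^t$ is then carried by behaviors $\theta$ with $\theta_w\in\Theta$ for all $w$. For these, $\hat\theta=\theta$, and Step 4 above applies. ∎

### Proof of Theorem 4

Give each agent the constant trigger, its cells, and the triggers that watch the other agent's behavior. These are continuous in $(\sigma_1,\sigma_2)$. Build $\delta_i,\alpha_i,K_i,\mathrm{Def}_i$ as before, from a forecast $\tau_i\in\Sigma_j$.

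Add an **alarm** $\lambda:H\to[0,1]$. With $x^-$ denoting $x$ without its last step, and $\emptyset^-=\emptyset$, put

$$\zeta(x)=\min\big\{1,\ \delta_1(x)+\delta_2(x)+1/(|x|+1)+|\lambda(x)-\lambda(x^-)|\big\}.$$

The Fan–Glicksberg theorem gives $(\sigma_1,\sigma_2,\tau_1,\tau_2,\lambda)$ such that, at every history,

$$\sigma_i=(1-\delta_i)\big[(1-\lambda)\sigma_i^*+\lambda\alpha_i\big]+\delta_i\,\mathrm{uniform},\qquad\tau_i\in(1-\lambda)\sigma_j+\lambda\,\mathrm{Def}_i ,$$

and such that $\lambda(\emptyset)=0$ and, for $x\ne\emptyset$,

$$\lambda(x)=\min\big\{1,\ 2\lambda(x^-)+(K_1(x)+K_2(x)-2/\epsilon)_+\big\}.$$

We check Lemma 3 for the first agent; the second is symmetric. Condition (a) is immediate.

For (c), $K_1\le2/\epsilon+1$ while $\lambda<1$. It is at most $5/3$ times this when $\lambda$ first reaches $1$. From then on, it is a supermartingale against every opponent.

For (b), $\lambda$ is nondecreasing along every history, so $\zeta$ is transient. Fix $x$, and let $\kappa=\min\{\lambda(x),1-\lambda(x)\}$. The alarm rises by at least $\kappa$ on the next step, so $\kappa\le\Gamma(x)/\gamma$. Below, implied constants depend only on $\gamma$.

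If $\lambda(x)\ge1/2$, then $\ell\le M(\kappa+\zeta)$ at every extension of $x$. So (4) gives $V(x)-U_1(\sigma_{1,x},\tau_{1,x})=O(\Gamma(x))$.

Suppose instead that $\lambda(x)<1/2$. At each extension of $x$, the mixed actions $\sigma_1$ and $\tau_1$ are within $2\lambda+\zeta$ of $\sigma_1^*$ and $\sigma_2^*$ in total variation. Moreover, $\lambda$ there is at most $\kappa$ plus the sum of $\zeta$ since $x$. So the expected discounted sum of these distances is $O(\Gamma(x))$ under any pair $(\rho,\tau_{1,x})$. Coupling plays until their first disagreement gives, for every $\rho$,

$$\begin{aligned}U_1(\rho,\tau_{1,x})&\le U_1(\rho,\sigma^*_{2,x})+O(\Gamma(x))\\&\le U_1(\sigma^*_{1,x},\sigma^*_{2,x})+O(\Gamma(x))\\&\le U_1(\sigma_{1,x},\tau_{1,x})+O(\Gamma(x)).\end{aligned}$$

The middle step is subgame perfection. This proves (b), so both agents pass all their triggers.

When the two agents play each other, $\tau_i=\sigma_j$ while $\lambda=0$. So $K_1+K_2$, stopped when $\lambda$ becomes positive, is a nonnegative martingale that starts at $2$. It exceeds $2/\epsilon$ with probability at most $\epsilon$. Otherwise $\lambda$ stays at zero, and $\sigma_i(h(t))$ is within $\delta_i(h(t))\to0$ of $\sigma_i^*(h(t))$. ∎

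## References

- (ADT12) R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- (BM07) A. Blum, Y. Mansour. From external to internal regret. *JMLR* 8, 2007.
- (FV97) D. Foster, R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21, 1997.
- (FY03) D. Foster, H. P. Young. Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior* 45, 2003.
- (Gli52) I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.
- (KF08) S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *JCSS* 74, 2008.
- (KL93) E. Kalai, E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica* 61, 1993.
- (Leh03) E. Lehrer. A wide range no-regret theorem. *Games and Economic Behavior* 42, 2003.
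- (Lev76) L. Levin. Uniform tests of randomness. *Soviet Math. Doklady* 17, 1976.
- (LOYZ26) M. Liu, A. Ozdaglar, T. Yu, K. Zhang. Regret minimization with adaptive opponents in repeated games. COLT, 2026. arXiv:2606.06486.
- (LTF16) J. Leike, J. Taylor, B. Fallenstein. A formal solution to the grain of truth problem. UAI, 2016.
- (Mye86) R. Myerson. Multistage games with communication. *Econometrica* 54, 1986.
- (Nac97) J. Nachbar. Prediction, optimization, and learning in repeated games. *Econometrica* 65, 1997.
- (Off26) Off-path experimentation and equilibrium selection. arXiv:2612.39646, 2026.
- (SW21) T. Sugaya, A. Wolitzky. The revelation principle in multistage games. *Review of Economic Studies* 88, 2021.
- (VTS05) V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- (WHLT25) C. Wyeth, M. Hutter, J. Leike, J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.
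- (Zin05) M. Zinkevich. Response regret. AAAI Fall Symposium, 2005.
- (ZJBP07) M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS, 2007.
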